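# High-SNR Consistency of Scale-Invariant Information Criteria Under Rounding Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust extended Bayesian information criterion (EBIC$_\text{R}$) is invariant to data scaling and identifies a sparse linear model as the variance of Gaussian noise tends to zero. We ask what happens when the error comes from rounding and the step size tends to zero. For almost every design with $N$ rows, EBIC$_\text{R}$ remains consistent for almost every signal. For sparsity $k_0\ge2$, however, it fails on a dense set of signals of Hausdorff dimension $k_0-2/(N-k_0-3)$. We determine exactly which penalties of the same type remove this set. We then show that any scale-invariant information criterion that removes it needs $\prod_{j=1}^{k_0-1}\frac{N-1}{N-1-j}$ bits of precision per bit of dynamic range. This factor is sharp and grows exponentially in $k_0^2/N$. Finally, a rule that uses the minimum value of EBIC$_\text{R}$ instead of its minimizer is shown to be consistent for every signal, with a factor of only $N/(N-k_0-2)$.

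## I. Introduction

In many sparse regression problems the number of measurements is fixed, and only their accuracy can be improved. A model selection method should then find the true model once the data are accurate enough.

We study the model
$$y=Ax+e,\tag{1}$$
with a known design $A\in\mathbb R^{N\times p}$, $p>N$. The signal $x$ has an unknown support $\mathcal S$ of unknown size $k_0$, where $1\le k_0\le K$. The task is to estimate $\mathcal S$ without knowing the size of $e$.

For Gaussian noise of variance $\sigma^2$, success with probability tending to one as $\sigma^2\to0$ is called consistency at high signal-to-noise ratio (SNR). The Bayesian information criterion (BIC) [1] and its extension EBIC [2] lack this property [3], [6]. The description length criterion gMDL [4] has it [5]. So does the extended Fisher information criterion [6], although its decisions depend on the units of $y$. Gohain and Jansson [7] removed this dependence with EBIC$_\text{R}$, which they showed to be consistent both as $\sigma^2\to0$ and as $N\to\infty$. High-SNR consistent rules based on residual ratios appear in [8].

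These results concern one signal at a time and random noise. Recorded data are also rounded, and when the analog noise is absent we observe
$$y=\delta\,[Ax/\delta],\tag{2}$$
where $[\cdot]$ rounds each entry to the nearest integer, with halves rounded up. High SNR now means $\delta\to0$. Does EBIC$_\text{R}$ find the true model once enough digits are kept?

The rounding error is a function of the signal. It resembles white noise in distribution when the signal is random [9], but this does not settle the question for individual signals. Support recovery guarantees in quantized compressed sensing use the step size or the sparsity [10], and the order estimator of [11] treats the step as a design choice. We are concerned with general-purpose criteria that are given neither quantity. We know of no earlier analysis of such criteria under (2) with $N$ fixed.

In this paper, we answer the question by Diophantine approximation, a tool previously applied at high SNR to interference alignment [12]. Theorem 1 determines how large the set of failing signals is for EBIC$_\text{R}$ and related criteria. Theorem 2 gives the exact cost in precision of eliminating this set by a change of penalty. Theorems 3 and 4 show that a simple rule outside the class of information criteria avoids that cost. The failures we exhibit occur at special pairs of signals and steps, and we do not claim that they are likely for a random signal at a given step.

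Throughout, $N\ge8$ and $2\le K\le N/2$. The matrix $A_{\mathcal I}$ consists of the columns indexed by $\mathcal I$, and $\Pi^\perp_{\mathcal I}$ projects onto the orthogonal complement of their span. The largest and smallest nonzero magnitudes in $x$ are $x_{\max}$ and $x_{\min}$. We write $a\asymp a'$ if $a/a'$ stays between two positive constants. "Almost every" refers to Lebesgue measure and $\dim$ to Hausdorff dimension. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense.

## II. Background

### A. Scale-Invariant Information Criteria

The candidate family $\mathcal J$ consists of all supports of size $1,\dots,K$. For $\mathcal I\in\mathcal J$ with $|\mathcal I|=k$, let
$$\hat\sigma^2_{\mathcal I}=\|\Pi^\perp_{\mathcal I}y\|_2^2/N,\qquad \hat\sigma_0^2=\|y\|_2^2/N,\qquad \rho_{\mathcal I}=\hat\sigma_{\mathcal I}/\hat\sigma_0 .$$
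The criterion of [7] can be written as
$$\mathrm{EBIC_R}(\mathcal I)=N\ln\hat\sigma_0^2+(N-k-2)\ln\rho_{\mathcal I}^2+c_k,\tag{3}$$
where $c_k=k\ln(N/2\pi)+2k\zeta\ln p>0$ and $\zeta\ge0$. The first term is common to all candidates.

By a *scale-invariant criterion* we mean a rule that minimizes
$$F(\mathcal I)=f_{|\mathcal I|}(\rho_{\mathcal I})\tag{4}$$
over $\mathcal J$, with ties resolved in favour of the smaller size. The functions $f_k:[0,1]\to[-\infty,\infty)$ must be nondecreasing near $0$. They are otherwise arbitrary and may depend on $A$. This class includes BIC, EBIC, gMDL and EBIC$_\text{R}$.

The criterion is *weighted* if
$$f_k(\rho)=w_k\ln\rho^2+O(1),\qquad w_1>\dots>w_K>0,\tag{5}$$
with a remainder that is bounded in $\rho$. EBIC$_\text{R}$ has $w_k=N-k-2$, and gMDL, multiplied by two, has $w_k=N-k$.

### B. Consistency Under Rounding

A rule is *consistent at $x$* if it returns $\mathcal S$ from (2) for all sufficiently small $\delta$. The *exceptional set* $E_{\mathcal S}\subset\mathbb R^{k_0}$ consists of the signals with support $\mathcal S$ at which it is not consistent.

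To measure the precision required, define the word length $b=\log_2(x_{\max}/\delta)$ and the dynamic range $D=x_{\max}/x_{\min}$. The *word-length factor* $\lambda_k$ of a rule is the infimum of those $\lambda\ge1$ for which there is a constant $b_0$ such that the rule succeeds whenever $|\mathcal S|=k$ and
$$b\ge\lambda\log_2D+b_0.\tag{6}$$
It is infinite if there is no such $\lambda$.

If any $2K$ columns are independent, a rule that knows $\delta$ attains $\lambda_k=1$. It picks the sparsest model with residual norm at most $\delta\sqrt N/2$.

## III. Proposed Rule: EBIC-Discrepancy (EBIC$_\text{D}$)

Say that a candidate $\mathcal T$ *passes* if
$$N\ln\hat\sigma_{\mathcal T}^2\le\min_{\mathcal I\in\mathcal J}\mathrm{EBIC_R}(\mathcal I).\tag{7}$$
EBIC$_\text{D}$ returns the sparsest passing candidate, with ties resolved by the smaller residual. This is Morozov's discrepancy principle [13], with the tolerance supplied by EBIC$_\text{R}$.

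By (3), condition (7) is equivalent to
$$N\ln\rho_{\mathcal T}^2\le(N-|\mathcal I|-2)\ln\rho_{\mathcal I}^2+c_{|\mathcal I|}\quad\text{for all }\mathcal I\in\mathcal J.\tag{8}$$
Hence the rule is scale-invariant. The minimizer of EBIC$_\text{R}$ always passes, and no additional fitting is needed. Note also that the inequality in (8) holds automatically when $\rho_{\mathcal I}\ge\rho_{\mathcal T}$.

## IV. Consistency of Information Criteria as $\delta\to0$

### A. Condition on the Design

Call a full-rank lattice $\Gamma\subset\mathbb R^N$ *Diophantine* if, for each $\epsilon>0$, there is $a_\epsilon>0$ such that
$$\prod_{i=1}^N|z_i|\ge a_\epsilon\|z\|_\infty^{-\epsilon}\quad\text{for all }z\in\Gamma\setminus\{0\}.\tag{9}$$
Such lattices were studied by Skriganov [14]. Call $A$ Diophantine if every $N\times N$ submatrix $B$ is invertible and $B^{-1}\mathbb Z^N$ is Diophantine. Almost every design has this property, and Lemma 1 in Appendix A also gives explicit examples. Rescaling the columns preserves it.

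The proofs use the following coordinates. Given $\mathcal S\subset\mathcal I$, relabel the columns so that $\mathcal S=\{1,\dots,k_0\}$ and $\mathcal I=\{1,\dots,k\}$. Let $B$ contain the first $N$ columns, identify $x$ with its first $N$ entries, and put $\Gamma=B^{-1}\mathbb Z^N$. Then $y=\delta Bz$ for some $z\in\Gamma$. Equivalence of norms gives
$$\rho_{\mathcal T}\asymp\max_{i\notin\mathcal T}|z_i|\,/\,\|z\|_\infty\qquad\text{for }\mathcal T\subsetneq\{1,\dots,N\}.\tag{10}$$

Choose $\kappa>0$ so that $\|v\|_\infty\le\kappa$ implies $\|Bv\|_\infty<1/2$. Then, for $z\in\Gamma$,
$$\|z-x/\delta\|_\infty\le\kappa\ \Longrightarrow\ y=\delta Bz\ \Longrightarrow\ \|z-x/\delta\|_\infty=O(1).\tag{11}$$

### B. The Exceptional Signals

**Theorem 1.** *Let $A$ be Diophantine and $k_0<K$. For a weighted criterion, put*
$$\beta=\min_{k_0<k\le K}(N-k)\left(\frac{w_{k_0}}{w_k}-1\right).\tag{12}$$

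1. *If $\beta>k_0$, then $E_{\mathcal S}$ is empty. If $\beta<k_0$, it is residual, even when $\delta$ is confined to a given sequence tending to zero.*
2. *If $\beta>1$, then $E_{\mathcal S}$ has measure zero. If $1<\beta<k_0$, then $\dim E_{\mathcal S}=k_0+1-\beta$.*
3. *Outside a null set of designs that does not depend on the criterion, $E_{\mathcal S}$ is residual when $\beta=k_0$ and has full measure when $\beta\le1$.*

*Proof.* Part (a) excludes misfitting. Part (b) counts the data vectors that cause overfitting, and part (c) constructs them. Part (d) proves the third statement.

*(a) Misfitting case* ($\mathcal S\not\subset\mathcal T$). Any $2K$ columns are independent. Thus $\|\Pi^\perp_{\mathcal T}Ax\|_2\ge a\,x_{\min}$ for some $a>0$, and $\|Ax\|_2\asymp x_{\max}$. Also, $\|e\|_2\le\delta\sqrt N/2$. Once $b-\log_2D$ exceeds a constant depending only on $A$, we therefore have
$$\rho_{\mathcal T}\ge a'/D,\qquad\rho_{\mathcal S}=O(2^{-b}),\qquad\rho_{\mathcal T}\ge\rho_{\mathcal S},\tag{13}$$
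with $a'>0$. For fixed $x$, it follows that $F(\mathcal S)\to-\infty$ while $F(\mathcal T)$ stays bounded. Only supersets of $\mathcal S$ can cause errors at small steps.

*(b) Overfitting case, upper bounds.* Fix $\mathcal I\supsetneq\mathcal S$, $u>1$ and $L>0$. Consider the points $z$ produced by signals on $\mathcal S$ for which $Q\le\|z\|_\infty<2Q$ and $\rho_{\mathcal I}\le L\rho_{\mathcal S}^u$.

By (11), $z_i=O(1)$ for $i>k_0$. By (10), $z_i=O(Q^{1-u})$ for $i>k$. These points lie in a box centred at the origin, of volume $O(Q^{k_0-(N-k)(u-1)})$. Apply Lemma 2 in Appendix B and discard the origin. For each $\epsilon>0$, the number of points is
$$O\big(Q^{k_0-(N-k)(u-1)+\epsilon}\big).\tag{14}$$
If $(N-k)(u-1)>k_0$, there are none for large $Q$. Since $\|z\|_\infty\ge2^b-O(1)$, the inequality $\rho_{\mathcal I}\le L\rho_{\mathcal S}^u$ is then impossible once $b$ exceeds a constant independent of $x$.

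Now $F(\mathcal I)<F(\mathcal S)$ implies this inequality with $u=w_{k_0}/w_k$ and a fixed $L$. Hence $E_{\mathcal S}$ is empty if $\beta>k_0$.

Suppose that $\beta\le k_0$. By (11), the direction of $x$ is within $O(1/Q)$ of the direction of $(z_1,\dots,z_{k_0})$. For each $Q=2^n$, the directions that are overfitted at this scale are therefore covered by $O(Q^{k_0-\beta+\epsilon})$ caps of radius $O(1/Q)$.

An exceptional direction lies in infinitely many of these caps. The sum of the $s$th powers of their radii converges for $s>k_0-\beta+\epsilon$. Thus the exceptional directions have dimension at most $k_0-\beta$. Taking the product with an interval adds exactly one to the dimension [15, Ch. 7], so $\dim E_{\mathcal S}\le k_0+1-\beta$. In particular, $E_{\mathcal S}$ is null if $\beta>1$.

*(c) Overfitting case, lower bounds.* For $v>1$, consider points with $\|z\|_\infty\asymp Q$ and
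$$z_i\in[\kappa/2,\kappa]\quad(k_0<i\le k),\qquad|z_i|\le Q^{1-v}\quad(i>k).\tag{15}$$
By (10), they satisfy
$$\rho_{\mathcal S}\asymp Q^{-1},\qquad\rho_{\mathcal I}=O(Q^{-v}).\tag{16}$$

Suppose that $\beta<k_0$, and let $k$ attain the minimum in (12). Choose $v>w_{k_0}/w_k$ with $\beta'=(N-k)(v-1)<k_0$. For large $Q$,
$$F(\mathcal I)-F(\mathcal S)\le-2(w_kv-w_{k_0})\ln Q+O(1)<0 .$$

Let $U\subset\mathbb R^{k_0}$ be a closed cube avoiding the coordinate hyperplanes, and put $Q=1/\delta$. The box given by (15) and $(z_1,\dots,z_{k_0})\in QU$ has volume of order $Q^{k_0-\beta'}$. By Lemma 2, it contains a lattice point for every small $\delta$. By (11), the criterion fails at this step throughout a neighbourhood of $(z_1,\dots,z_{k_0})/Q\in U$.

Thus, for each $n$, the signals that fail at some permitted step below $1/n$ form a set with dense interior. Intersecting over $n$ shows that $E_{\mathcal S}$ is residual.

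For the dimension, let $1<\beta<k_0$ and $0<\tau<(k_0-\beta')/(k_0-1)$. Write $t(z)=(z_2,\dots,z_{k_0})/z_1$. By Lemma 3, for almost every $t=(t_2,\dots,t_{k_0})$ we may apply Lemma 2 in the coordinates where $z_i$ is replaced by $z_i-t_iz_1$ for $2\le i\le k_0$. Impose (15) together with
$$z_1\in[Q,2Q],\qquad|z_i-t_iz_1|\le Q^{1-\tau}\quad(2\le i\le k_0).$$
The volume has order $Q^{k_0-\beta'-(k_0-1)\tau}$, a positive power of $Q$. So, for all large $Q$, this box contains a lattice point. It satisfies $F(\mathcal I)<F(\mathcal S)$ and $\|t-t(z)\|_\infty\le2z_1^{-\tau}$.

Let $Z$ be the set of all $z\in\Gamma$ such that
$$F(\mathcal I)<F(\mathcal S),\qquad z_1\ge\max\{1,\|t(z)\|_\infty\},\qquad\max_{i>k_0}|z_i|\le\kappa .$$
Attach to each $z\in Z$ the ball of radius $\kappa/z_1$ about $t(z)$. Only finitely many $z\in Z$ have $z_1$ below any given bound, so the radii tend to zero.

For $0<\tau'<\tau$, we have just shown that the concentric balls of radii $(\kappa/z_1)^{\tau'}$ cover almost every $t$ infinitely often. By Lemma 5 in Appendix C, the points covered infinitely often by the original balls have dimension at least $(k_0-1)\tau'$. This holds inside any ball, including one that avoids the coordinate hyperplanes.

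For such a point $t$ and any $a>0$, (11) shows that the signal $a(1,t)$ fails at steps $\delta=a/z_1$ tending to zero. Therefore $\dim E_{\mathcal S}\ge1+(k_0-1)\tau'$. Letting $\beta'\downarrow\beta$ and $\tau'\uparrow(k_0-\beta)/(k_0-1)$ proves the dimension formula.

*(d) The cases $\beta=k_0$ and $\beta\le1$.* Here we use the link between Diophantine approximation and diagonal flows on lattices [17]. Again let $k$ attain the minimum in (12).

If $\beta=k_0$, apply Lemma 4 in Appendix C with $j=k_0$ and the open set
$$U_0\times(\kappa/2,\kappa)^{k-k_0}\times(-\eta,\eta)^{N-k},$$
where $U_0$ is the interior of a cube $U$ as above and $0<\eta<\kappa$. For arbitrarily large $Q$, we obtain a lattice point with
$$\rho_{\mathcal S}\asymp Q^{-1},\qquad\rho_{\mathcal I}=O\big(\eta\,Q^{-1-j/(N-k)}\big),$$
where the constants do not depend on $\eta$. Since $\beta\le j$, we have $w_{k_0}/w_k\le1+j/(N-k)$. Hence
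$$F(\mathcal I)-F(\mathcal S)\le2w_k\ln\eta+O(1),$$
which is negative for small $\eta$. As in (c), $E_{\mathcal S}$ is residual.

If $\beta\le1$, replace the first column of $B$ by $Ax$ and call the result $B_x$. For fixed $x$, the map $B\mapsto B_x$ is linear and invertible. By Fubini's theorem, for almost every $A$ the conclusion of Lemma 4 holds for $B_x$ at almost every $x$.

In this basis the signal is $(1,0,\dots,0)$, and the spans belonging to $\mathcal S$ and $\mathcal I$ are unchanged. Repeat the preceding argument with $j=1$, with $\kappa$ chosen for $B_x$, and with $U_0=(1,2)\times(-\kappa,\kappa)^{k_0-1}$. By (11), $x$ itself fails at the arbitrarily small steps $\delta=1/z_1$. ∎

**Corollary 1.** *The following hold for almost every design.*

1. *EBIC$_\text{R}$ is consistent at almost every signal. For $2\le k_0<K$ and every $\zeta$, its exceptional set is residual and*
$$\boxed{\dim E_{\mathcal S}=k_0-\frac{2}{N-k_0-3}.}$$
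2. *Criteria with $w_k=N-k$, including gMDL, are inconsistent at almost every signal with $k_0<K$.*
3. *A weighted criterion is consistent at every signal if and only if*
$$\frac{w_k}{w_{k+1}}>\frac{N-1}{N-k-1},\qquad1\le k<K.\tag{17}$$

*Proof.* For EBIC$_\text{R}$, the minimum in (12) is attained at $k=k_0+1$ and equals $1+2/(N-k_0-3)$. Under our assumptions on $N$ and $K$, this is less than $k_0$ when $k_0\ge2$. For $w_k=N-k$, we have $\beta=1$.

If (17) fails at $k$, then $\beta\le k_0$ for $k_0=k$. If it holds throughout, then for every $k>k_0$,
$$(N-k)\Big(\frac{w_{k_0}}{w_k}-1\Big)\ge(N-k)\Big(\frac{w_{k-1}}{w_k}-1\Big)>k-1\ge k_0,$$
so $\beta>k_0$. Theorem 1 now applies. Supports of size $K$ are covered by part (a) of its proof. ∎

The penalty of EBIC$_\text{R}$ contains the term $(k+2)\ln(\hat\sigma_0^2/\hat\sigma_{\mathcal I}^2)$. Dropping the constant $2$ does not affect high-SNR consistency in Gaussian noise. Under rounding, it turns consistency at almost every signal into inconsistency at almost every signal. Consistency at every signal needs much more: for large $N$, (17) requires a coefficient that grows like $k^2/2$ in place of $k+2$.

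### C. The Word Length Required by Any Criterion

We now allow arbitrary functions $f_k$ in (4). Define
$$\Lambda_k=\prod_{j=1}^{k-1}\frac{N-1}{N-1-j}\ \ge\ \exp\frac{k(k-1)}{2(N-1)}.\tag{18}$$
Its reciprocal is the probability that $k$ people have distinct birthdays in a year of $N-1$ days.

**Theorem 2.** *Let $A$ be Diophantine. Every scale-invariant criterion that is consistent at every signal has $\lambda_k\ge\Lambda_k$ for $2\le k\le K$. This remains true if consistency is required only along $\delta=2^{-n}$. Conversely, for each $\epsilon>0$, some weighted criterion is consistent at every signal and has $\lambda_k\le\Lambda_k+\epsilon$ for all $k\le K$.*

*Proof.* Part (a) finds the margin needed between consecutive sizes. Part (b) shows that these margins together cause misfitting, and part (c) proves the converse.

*(a) Overfitting case.* Fix $1\le j<K$ and $1<u<(N-1)/(N-j-1)$. We claim that
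$$f_{j+1}(\rho^u)\ge f_j(\rho)\quad\text{for all sufficiently small }\rho>0.\tag{19}$$
Suppose that this fails along a sequence $\rho\to0$. Choose $v$ with $u<v<(N-1)/(N-j-1)$. Use the box given by (15) and $QU$, with $k_0=j$ and $k=j+1$. Its volume has order $Q^{j-(N-j-1)(v-1)}$, a positive power of $Q$. It therefore contains a lattice point for all large $Q$.

By (16), this point has $\rho_{\mathcal S}\ge a/Q$ for a constant $a>0$. Take $Q$ to be the largest power of two not exceeding $a/\rho$. For small $\rho$ in the sequence, we get $\rho_{\mathcal S}\ge\rho$ and $\rho_{\mathcal I}\le\rho^u$. Monotonicity near zero gives
$$F(\mathcal I)\le f_{j+1}(\rho^u)<f_j(\rho)\le F(\mathcal S).$$
The cube $U$ was arbitrary. As in Theorem 1, a residual set of signals fails at infinitely many steps $2^{-n}$. This contradiction proves (19).

*(b) Misfitting case.* Let $1<\lambda<u<\Lambda_k$. Write $u=u_1\cdots u_{k-1}$ with $1<u_j<(N-1)/(N-j-1)$. Applying (19) successively gives
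$$f_k(\rho^u)\ge f_1(\rho)\quad\text{for all sufficiently small }\rho>0.\tag{20}$$

By Lemma 2, for all large $Q$ there is $z\in\Gamma$ with
$$z_1\in[Q,2Q],\qquad z_i\in[Q^{1-1/\lambda},2Q^{1-1/\lambda}]\ \ (2\le i\le k),\qquad z_i\in[\kappa/2,\kappa]\ \ (i>k).$$
Take $\delta=1/Q$ and the signal $(z_1,\dots,z_k)/Q$ on $\mathcal S=\{1,\dots,k\}$. By (11), its data vector is $\delta Bz$. By (10), $\rho_{\mathcal S}\asymp Q^{-1}$ and $\rho_{\{1\}}\asymp Q^{-1/\lambda}$.

Thus $\rho_{\mathcal S}\ge\rho_{\{1\}}^u$ for large $Q$, and (20) gives $F(\mathcal S)\ge F(\{1\})$. The criterion fails although $b=\lambda\log_2D+O(1)$ and $D\to\infty$. Hence $\lambda_k\ge\lambda$. Let $\lambda\uparrow\Lambda_k$.

*(c) Attainability.* For $\eta>0$, take $f_k(\rho)=w_k\ln\rho^2$ with $w_k=(1+\eta)^{1-k}/\Lambda_k$. These weights satisfy (17), so $\beta>k_0$ for every $k_0<K$. By (14), overfitting is impossible once $b$ exceeds a constant.

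By (13), a misfitted $\mathcal T$ has $F(\mathcal T)\ge-2w_1\ln D-O(1)$, while $F(\mathcal S)\le-2w_{k_0}b\ln2+O(1)$. So the criterion succeeds under (6) with
$$\lambda=w_1/w_{k_0}=(1+\eta)^{k_0-1}\Lambda_{k_0}.$$
Taking $\eta$ small completes the proof. ∎

## V. Consistency of EBIC$_\text{D}$

An information criterion ranks all candidates on one scale, so the margins in (19) multiply. The test (7) applies a margin only once.

### A. Consistency as $\delta\to0$ for Fixed $N$

**Theorem 3.** *Let $A$ be Diophantine and $\zeta\ge0$. Then EBIC$_\text{D}$ is consistent at every signal, and*
$$\lambda_k\le\frac{N}{N-k-2}\le4,\qquad1\le k\le K.$$

*Proof.* We show that $\mathcal S$ passes and that every passing candidate contains it. Then $\mathcal S$ is the unique sparsest passing candidate.

*(a) Overfitting case.* If $\mathcal I\supsetneq\mathcal S$ violates (8) for $\mathcal T=\mathcal S$, then $\rho_{\mathcal I}<\rho_{\mathcal S}^u$ with $u=N/(N-k-2)$. Here $(N-k)(u-1)>k+2>k_0$. By (14), no such violation occurs once $b$ exceeds a constant. Every other $\mathcal I$ has $\rho_{\mathcal I}\ge\rho_{\mathcal S}$ under (13). So $\mathcal S$ passes.

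*(b) Misfitting case.* For $\mathcal T\not\supset\mathcal S$, take $\mathcal I=\mathcal S$ in (8). By (13), the left side is at least $-2N\ln D-O(1)$. The right side is at most $-2(N-k_0-2)b\ln2+O(1)$. Thus $\mathcal T$ does not pass if (6) holds with $\lambda=N/(N-k_0-2)$ and $b_0$ large enough. ∎

Table I evaluates the two bounds at $N=55$, a sample size used in the simulations of [7].

**Table I.** Bits of precision per bit of dynamic range, $N=55$.

| Sparsity $k$ | 5 | 10 | 15 | 20 |
|---|---|---|---|---|
| Infimum over criteria consistent at every signal | 1.21 | 2.43 | 8.55 | 56.8 |
| Upper bound for EBIC$_\text{D}$ | 1.15 | 1.28 | 1.45 | 1.67 |

### B. A Uniform Guarantee at Finite Word Length

The constant $b_0$ in Theorem 3 depends on the design. For Gaussian designs, all constants can be made explicit.

**Theorem 4.** *Let $A$ have independent $\mathcal N(0,1)$ entries, let $N\ge96K\ln p$, and set $\zeta=3$. With probability at least $1-1/p$, EBIC$_\text{D}$ succeeds simultaneously for all signals with $1\le k_0\le K$ and all steps such that*
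$$\log_2\frac{\|x\|_2}{\delta}\ge\frac{N}{N-k_0-2}\log_2\frac{\|x\|_2}{x_{\min}}+8.\tag{21}$$

*Proof.* *(a) Misfitting case.* The singular values of a standard Gaussian $N\times n$ matrix are within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [18, Thm. II.13]. Take $n=2K$ and $t=\sqrt N/4$, and apply a union bound. Except with probability $2p^{2K}e^{-N/32}\le2p^{-2}$,
$$\tfrac12\sqrt N\|v\|_2\le\|Av\|_2\le\tfrac32\sqrt N\|v\|_2$$
for all $v$ with at most $2K$ nonzero entries.

Condition (21) implies $\delta\le x_{\min}/4$, so $\|e\|_2\le\sqrt Nx_{\min}/8$. For $\mathcal T\not\supset\mathcal S$, we obtain
$$\frac{\|y\|_2}{\delta}\ge\sqrt N,\qquad\rho_{\mathcal S}\le\frac{2\delta}{\|x\|_2},\qquad\rho_{\mathcal T}\ge\max\Big\{\rho_{\mathcal S},\frac{x_{\min}}{5\|x\|_2}\Big\}.\tag{22}$$
Also, $c_{k_0}\le7K\ln p\le N$. Taking $\mathcal I=\mathcal S$ in (8), we see that $\mathcal T$ does not pass if
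$$\ln\frac{\|x\|_2}{2\delta}>\frac N{N-k_0-2}\Big(\ln\frac{5\|x\|_2}{x_{\min}}+\frac12\Big).$$
This follows from (21), because $N/(N-k_0-2)\le2$ and $\ln2+2\ln5+1<8\ln2$.

*(b) Overfitting case.* By (22), only a strict superset $\mathcal I$ can prevent $\mathcal S$ from passing. Fix such a pair, put $\Delta=k-k_0$, and condition on $A_{\mathcal S}$. This fixes the countable family of integer data vectors $m=[A_{\mathcal S}v]$, $v\in\mathbb R^{k_0}$.

If $\rho_{\mathcal S}=0$, then $\mathcal S$ passes. For any other fixed $m$, rotational invariance shows that $W=\rho_{\mathcal I}^2/\rho_{\mathcal S}^2$ has the $\mathrm{Beta}(\frac{N-k}2,\frac\Delta2)$ distribution. With $\Gamma(\cdot)$ denoting the gamma function,
$$\mathbb E\,W^{-(N-k-2)/2}=\frac{\Gamma(\frac{N-k_0}2)}{\Gamma(\frac{N-k}2)\,\Gamma(1+\frac\Delta2)}\le N^{\Delta/2}.$$
Here we used $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$ and $\Gamma(1+\frac\Delta2)\ge2^{-1/2}$.

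A violation of (8) means that $W^{-(N-k-2)/2}>e^{c_k/2}\rho_{\mathcal S}^{-k-2}$. By Markov's inequality, its probability is at most
$$(2\pi)^{k/2}N^{-k_0/2}p^{-3k}\rho_{\mathcal S}^{k+2}.\tag{23}$$

By (22), it suffices to treat the shells $R\sqrt N\le\|m\|_2<2R\sqrt N$, where $R=1,2,4,\dots$. In such a shell, $\rho_{\mathcal S}\le1/(2R)$. Moreover, $m$ is determined by which of the inequalities
$$(A_{\mathcal S}v)_i\ge h,\qquad h\in\mathbb Z+\tfrac12,\quad|h|\le2R\sqrt N,$$
are satisfied. There are $M\le5RN^{3/2}$ such half-spaces in $\mathbb R^{k_0}$. They produce at most $\sum_{i\le k_0}\binom Mi\le(6RN^{3/2})^{k_0}$ membership patterns.

Summing (23) over these patterns and over $R$ gives at most
$$(2\pi)^{k/2}(3N)^{k_0}p^{-3k}\le(8/p^2)^k .$$
There are at most $(2p)^k$ pairs $\mathcal S\subsetneq\mathcal I$ with $|\mathcal I|=k$. The assumptions force $p>514$, so the total failure probability is at most
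$$2p^{-2}+\sum_{k\ge2}(16/p)^k\le514p^{-2}<1/p.\qquad∎$$

### C. Discussion of Gaussian Noise

EBIC$_\text{D}$ retains the two consistency properties established in [7], under the assumptions used there. Whenever $\mathcal S$ minimizes EBIC$_\text{R}$, it passes (7), so only misfitted candidates need to be excluded.

As $\sigma^2\to0$, the left side of (8) stays bounded in probability for such candidates, while the right side at $\mathcal I=\mathcal S$ tends to $-\infty$. As $N\to\infty$, the proof of [7, Thm. 2] bounds $N\ln(\hat\sigma^2_{\mathcal T}/\hat\sigma^2_{\mathcal S})$ below by a positive multiple of $N$, simultaneously for all misfitted $\mathcal T$. The penalty of $\mathcal S$ is only of order $\ln N$.

## VI. Use With Predictor Selection Algorithms

In practice, $\mathcal J$ is replaced by a short list produced by orthogonal matching pursuit (OMP) or the LASSO. The guarantees of Theorems 3 and 4 hold whenever this list contains $\mathcal S$. Shortening the list only raises the threshold in (7), and misfitted candidates were excluded using $\mathcal I=\mathcal S$ alone.

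Running OMP first does not in general protect EBIC$_\text{R}$. The data built from (15) and $QU$ have the form $Ax'+e'$, where $x'$ has support $\mathcal I$, $x'_{\min}\ge\kappa\delta/2$ and $\|e'\|_2=o(\delta)$. For unit-norm columns with coherence below $1/(2k-1)$, OMP selects $\mathcal I$ in its first $k$ iterations when $\delta$ is small [19]. Since $F(\mathcal I)<F(\mathcal S)$, the exceptional set is still residual.

## VII. Conclusion

We examined high-SNR consistency when the error is caused by rounding. For almost every design, EBIC$_\text{R}$ is consistent at almost every signal, but for $2\le k_0<K$ it fails on a residual set of codimension $2/(N-k_0-3)$. A change of penalty can remove this set, at an optimal word-length factor $\Lambda_{k_0}$ that becomes large once $k_0$ is well above $\sqrt N$. Using the minimum of EBIC$_\text{R}$ as a residual tolerance removes the set with a bounded factor, while preserving scale invariance and consistency in Gaussian noise.

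## Appendix A: Diophantine Designs

The next lemma is known in substance [14]. We include a proof for completeness.

**Lemma 1.** *Almost every design is Diophantine. So is every design whose entries are square roots of distinct primes.*

*Proof.* Let $G$ be uniform on $[-R,R]^{N\times N}$, and let $m\in\mathbb Z^N\setminus\{0\}$. The entries of $z=Gm$ are independent, with densities bounded by $1/(2R\|m\|_\infty)$. Hence $\mathbb E|z_i|^{-s}=O(\|m\|_\infty^{-s})$ for $0<s<1$, and
$$\Pr\Big\{\prod_i|z_i|\le\|m\|_\infty^{-\epsilon}\Big\}=O\big(\|m\|_\infty^{-s(N+\epsilon)}\big).$$
This is summable over $m$ when $s$ is close to one. Almost surely no $z_i$ vanishes, so the Borel–Cantelli lemma gives (9). Since $R$ is arbitrary and matrix inversion preserves null sets, the first claim follows.

For the second claim, let $V$ be a rational subspace of dimension $n$. Join a rational basis of $V$ to any $N-n$ columns of $B$. The determinant is a nontrivial rational combination of square roots of distinct squarefree integers, so it is nonzero [20]. Thus $B$ is invertible, and any $n$ of the forms $L_i(m)=(B^{-1}m)_i$ are independent on $V$. In particular, no $L_i$ vanishes at a nonzero integer vector.

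Suppose that $\prod_i|L_i(m)|\le\|m\|_\infty^{-\epsilon}$ has infinitely many integer solutions. Let $V$ be a rational subspace of least dimension $n$ containing infinitely many of them. Then $n\ge2$, because the product grows along each rational line. For infinitely many solutions in $V$, the same $n$ forms are the smallest in magnitude, and their product is at most $\|m\|_\infty^{-\epsilon n/N}$ in magnitude.

Schmidt's subspace theorem [21] states that, for $n$ independent linear forms in $n$ variables with algebraic coefficients and any $\epsilon'>0$, the nonzero integer solutions of $|L_1\cdots L_n|\le\|m\|^{-\epsilon'}$ lie in finitely many proper rational subspaces. Applied in a basis of $V\cap\mathbb Z^N$, it contradicts the minimality of $n$. This proves (9). ∎

## Appendix B: Lattice Points in Boxes

The following two lemmas use standard arguments from the geometry of numbers.

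**Lemma 2.** *Let $\Gamma$ be Diophantine and $\epsilon,M>0$. For all sufficiently large $Q$, every closed axis-parallel box with volume $V$ and side lengths in $[Q^{-M},Q^M]$ contains at most $\lceil VQ^\epsilon\rceil$ points of $\Gamma$. It contains at least one if $V\ge Q^\epsilon$.*

*Proof.* Cut the box into $\lceil VQ^\epsilon\rceil$ equal slabs. Two lattice points in one slab would have a difference $z$ with $\prod_i|z_i|\le Q^{-\epsilon}$ and $\|z\|_\infty\le Q^M$. For large $Q$, this contradicts (9) with exponent $\epsilon/(2M)$.

Now let $V\ge Q^\epsilon$, and let the side lengths be $\ell_i$. The matrix $T=\mathrm{diag}(V^{1/N}/\ell_i)$ has determinant one and maps the box to a cube of side at least $Q^{\epsilon/N}$. Put $\eta=\epsilon/(2MN)$. If $z\in\Gamma$ and $0<\|Tz\|_\infty\le1$, then $\|z\|_\infty\le Q^M$, and
$$\|Tz\|_\infty^N\ge\prod_i|z_i|\ge a_\eta Q^{-M\eta}.$$

Let $s_1\le\dots\le s_N$ be the successive minima of $T\Gamma$ in the maximum norm. We have shown that $s_1^N\ge\min\{1,a_\eta Q^{-M\eta}\}$. Minkowski's second theorem gives $s_1\cdots s_N\le\det\Gamma$, so $s_N=O(Q^{\epsilon/(2N)})$. Every point of $\mathbb R^N$ is within $Ns_N/2$ of $T\Gamma$. For large $Q$, the cube therefore contains a lattice point. ∎

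**Lemma 3.** *Let $\Gamma$ be Diophantine and $2\le n\le N$. For almost every $(t_2,\dots,t_n)$, the lattice obtained by replacing $z_i$ with $z_i-t_iz_1$ for $2\le i\le n$ is Diophantine.*

*Proof.* Let the $t_i$ be independent and uniform on $[-R,R]$, and let $0<s<1$. Then
$$\mathbb E|z_i-t_iz_1|^{-s}=O(|z_i|^{-s}).$$
This is immediate if $R|z_1|\le|z_i|/2$. Otherwise, the expectation is $O(|z_1|^{-s})$, which gives the same bound. Writing $z'$ for the transformed point, Markov's inequality gives
$$\Pr\Big\{\prod_i|z_i'|\le\|z\|_\infty^{-\epsilon}\Big\}=O\Big(\|z\|_\infty^{-s\epsilon}\prod_i|z_i|^{-s}\Big).\tag{24}$$

Consider the points with $Q\le\|z\|_\infty<2Q$, for large $Q$. By (9), all their coordinates have magnitude at least $Q^{-N}$. Sorting the coordinates by sign and dyadic magnitude places these points in $O((\ln Q)^N)$ boxes.

Fix $\eta>0$. An occupied box has volume $V\asymp\prod_i|z_i|$, with $Q^{-\eta}\le V\le(2Q)^N$. By Lemma 2, it contains at most $2VQ^\eta$ points. The sum of (24) over the shell is therefore $O(Q^{-s\epsilon+N(1-s)+2\eta})$.

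For $s$ close to one and $\eta$ small, this is summable over dyadic $Q$. Almost surely no $z_i'$ vanishes, and $\|z'\|_\infty\asymp\|z\|_\infty$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix C: Ergodicity and Mass Transference

**Lemma 4.** *Almost every $B\in\mathbb R^{N\times N}$ has the following property. For all $1\le j\le k<N$ and every nonempty open $U\subset\mathbb R^N$, there are arbitrarily large $Q$ for which $G_QB^{-1}\mathbb Z^N$ meets $U$, where*
$$G_Q=\mathrm{diag}\big(Q^{-1}I_j,\ I_{k-j},\ Q^{j/(N-k)}I_{N-k}\big).$$

*Proof.* The lattices of covolume one form the space $\mathrm{SL}_N(\mathbb R)/\mathrm{SL}_N(\mathbb Z)$. Its invariant probability measure gives positive mass to nonempty open sets. By Moore's theorem [22], any element of $\mathrm{SL}_N(\mathbb R)$ with unbounded powers acts ergodically on this space.

Thus the forward orbit of almost every lattice under $G_2$ visits each member of a countable base of open sets infinitely often. The lattices meeting $U$ form a nonempty open set, so the orbit visits this set infinitely often too.

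Finally, normalizing $B^{-1}\mathbb Z^N$ to covolume one only rescales $U$, and a null set of normalized lattices corresponds to a null set of matrices $B$. ∎

**Lemma 5** (Beresnevich and Velani [16, Thm. 2]). *Consider a sequence of balls in $\mathbb R^n$ with radii $r_i\to0$, and let $0<\tau<1$. Suppose that almost every point lies in infinitely many of the concentric balls with radii $r_i^\tau$. Then, inside any ball, the points lying in infinitely many of the original balls form a set of Hausdorff dimension at least $n\tau$.*
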